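\documentclass[a4paper,english]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Sketching Lower Bounds for Matrix Norms without Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the following testing problem: given $k$ fixed linear measurements of a matrix, decide whether the matrix is a standard Gaussian matrix $G$ or has the form
\[
G+\sum_{j=1}^r s_ju_jv_j^T,
\]
where the $u_j$ and $v_j$ are independent standard Gaussian vectors. Li and Woodruff (RANDOM, 2016) proved that this requires $k=\Omega(1/\|s\|_2^4)$, and deduced tight sketching lower bounds for the operator norm, the even Schatten norms and subspace embeddings. Their proof is a truncated second moment argument. We give a simpler proof of the full theorem. One application of Jensen's inequality to the Hellinger affinity replaces both the truncation and the second moment method, and the only other estimate needed reduces by convexity to a one-dimensional Gaussian integral. The resulting bound on the $L^1$ distance between the two laws of the measurements is $\sqrt{8k}\,\|s\|_2^2$, for all $k$ and $s$.
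\end{abstract}

\section{Introduction}\label{sec:intro}

The number of linear measurements needed to estimate a matrix norm has been studied for more than a decade~\cite{AN13,LNW14,w14,LW16,Yang26}. A \emph{general linear sketch} of dimension $k$ is a random linear map $S:\R^{m\times n}\to\R^k$, drawn without looking at the input $X$, together with an estimator $f$. We say that it \emph{$\alpha$-approximates} a norm $\|\cdot\|$, where $\alpha\geq 1$, if
\[
\Pr_S\bigl[\,\|X\|\leq f(S(X),S)\leq \alpha\|X\|\,\bigr]\geq 2/3\qquad\text{for every }X.
\]
Measurements are exact real numbers and $f$ may be any measurable function, so a lower bound on $k$ cannot come from counting bits. One looks instead for two random matrices whose norms are far apart and whose sketches have nearly the same law.

For the operator norm of an $n\times n$ matrix and constant $\alpha$, Li, Nguyen and Woodruff~\cite{LNW14} proved $k=\Omega(n^{3/2})$. Regev raised this to $\Omega(n^2)$ using Lata\l{}a's estimates for Gaussian chaoses~\cite{latala}; see~\cite[Section 6.2]{w14}. Li and Woodruff~\cite{LW16} then dispensed with those estimates and obtained $\Omega(n^2/\alpha^4)$, which matches a sketch of Andoni and Nguyen~\cite{AN13}. They also proved lower bounds of $\Omega(d^2/\eps^2)$ for estimating the operator norm of a $(d/\eps^2)\times d$ matrix within $1\pm\eps$, of $\Omega(n^{2-4/p})$ for the Schatten $p$-norm with $p>2$, and of $\Omega(n^2/r^2)$ for the Ky Fan $r$-norm with $r\leq 0.0789\sqrt n$. The Schatten bound is tight for even $p$. For every other fixed finite $p$, Yang~\cite{Yang26} recently showed with a different hard instance that the dimension is $n^{2-o(1)}$.

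All the bounds in~\cite{LW16} come from one main result, Theorem~4 there, which says that few measurements cannot detect a random low-rank spike added to a Gaussian matrix. This hard instance has since been used for testing positive semidefiniteness~\cite{NSW22} and for streaming PCA~\cite{PX24}. Versions of the theorem are proved by Woodruff and Yasuda~\cite[Lemma 5.6]{WY22}, for sparse spikes, and by Gribelyuk, Lin, Woodruff, Yu and Zhou~\cite[Section 5.3]{GLWYZ25}, in their work on integer sketches. Both follow the original argument, including its truncation, and that argument is the simplest earlier proof we know.

\subsection{Our Contributions}

We give a short, self-contained proof of the theorem of Li and Woodruff, for all matrix dimensions, all ranks $r$ and all weights $s\in\R^r$. It consists of Proposition~\ref{prop:lecam}, Lemma~\ref{lem:spike} and the proof of Theorem~\ref{thm:main}. For completeness we then derive the sketching lower bounds of~\cite{LW16} from it, with no restriction on $r$ in the Ky Fan bound.

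The sketch of the spiked matrix has the form $g+Z$, where $g\sim N(0,I_k)$ and $Z$ is the sketch of the spike. Let $M(z)=\E e^{\langle z,Z\rangle}$. The proof in~\cite{LW16} starts from the formula of Ingster and Suslina~\cite{IS}, by which the $\chi^2$-divergence of $g+Z$ from $g$ is $\E M(Z)-1$. This is infinite even when the sketch reads a single entry of a matrix with one spike: $Z$ is then $s_1$ times a product of two standard Gaussians, and $M(z)=\infty$ once $|s_1z|\geq1$. That proof therefore has to modify the distribution. It conditions $Z$ on a good event, bounds the probability of the event, pays for the conditioning through the triangle inequality, and then removes the conditioning from one of the two copies of $Z$ in the second moment.

We avoid all of these steps by observing that the Hellinger affinity of the two original laws is at least
\[
\E\bigl[M(Z)^{-1/2}\bigr].
\]
A point where $M$ is infinite now simply contributes zero. Moreover, the inequality $M(z)^{-1/2}\geq 1-\|s\|_2^2\|z\|_2^2$ holds on all of $\R^k$, so taking its expectation finishes the proof. We also shorten the estimate of $M$. All $r$ spikes are handled together by convexity, with no singular value decomposition and no products over singular values or spikes.

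Several ingredients are borrowed. The idea of controlling $M$ through a Frobenius norm is due to Li and Woodruff, and the exponential bound in Lemma~\ref{lem:spike} is a form of their Lemma~3. We prove it by conditioning on one side of the bilinear form, a standard device (see~\cite[Section 6.2]{V18}). Identity~\eqref{eq:mean} below is the computation underlying the Ingster--Suslina formula. Jensen's inequality has been applied inside each component of a Gaussian mixture before, with the logarithm, to bound entropy; see Huber et al.~\cite{HBDH08} and~\cite[Eq.~(4)]{KT17}. Here the logarithm would lead to $\E\log M(Z)$, which is again infinite. What removes the truncation is the use of $x^{-1/2}$, which stays bounded as $x\to\infty$.

\section{Preliminaries}\label{sec:prelim}

\subsection*{Notation.}
We write $\G(m,n)$ for the law of an $m\times n$ matrix with independent $N(0,1)$ entries. Matrices carry the inner product $\langle A,B\rangle=\tr(A^TB)$, whose norm is the Frobenius norm $\|A\|_F$. We set $\infty^{-1/2}=0$. For $\gamma\sim N(0,1)$ we use the two integrals
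\[
\E e^{a\gamma}=e^{a^2/2}\quad(a\in\R),\qquad \E e^{t\gamma^2/2}=(1-t)^{-1/2}\quad(t<1).
\]

\subsection*{Singular values and matrix norms.}
Let $\sigma_1(A)\geq\sigma_2(A)\geq\cdots$ be the singular values of $A$. Its operator norm, Schatten $p$-norm ($p\geq1$) and Ky Fan $r$-norm are
\[
\|A\|_{op}=\sigma_1(A),\qquad \|A\|_p=\Bigl(\sum_i\sigma_i(A)^p\Bigr)^{1/p},\qquad \|A\|_{F_r}=\sum_{i\leq r}\sigma_i(A).
\]
Each is nondecreasing in every singular value. The next fact is needed only for the corollaries.

\begin{proposition}[{\cite[Corollary 5.35]{V12}}]\label{prop:sv}
Let $G\sim\G(m,n)$ with $m\geq n$. With probability at least $1-2e^{-9/2}>0.97$,
\[
\sqrt m-\sqrt n-3\leq\sigma_n(G)\leq\sigma_1(G)\leq\sqrt m+\sqrt n+3.
\]
\end{proposition}

\subsection*{Distance between probability measures.}
For probability measures $\mu_1,\mu_2$ on $\R^k$ with densities $p_1,p_2$, the \emph{total variation distance} and the \emph{Hellinger affinity} are
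\[
d_{TV}(\mu_1,\mu_2)=\int|p_1-p_2|,\qquad \rho(\mu_1,\mu_2)=\int\sqrt{p_1p_2}.
\]
We normalize $d_{TV}$ as in~\cite{LW16}, so it equals $2\sup_E|\mu_1(E)-\mu_2(E)|$. The following comparison is classical and goes back to Le Cam (see~\cite[Section 2.4]{Tsybakov}).

\begin{proposition}\label{prop:lecam}
$d_{TV}(\mu_1,\mu_2)^2\leq 8\,(1-\rho(\mu_1,\mu_2))$.
\end{proposition}
\begin{proof}
By Cauchy--Schwarz, $d_{TV}^2\leq\int(\sqrt{p_1}-\sqrt{p_2})^2\int(\sqrt{p_1}+\sqrt{p_2})^2\leq(2-2\rho)\cdot4$.
\end{proof}

\section{Sketching Lower Bounds}\label{sec:lower}

Fix $s\in\R^r$. Let $u_1,\dots,u_r\sim N(0,I_m)$ and $v_1,\dots,v_r\sim N(0,I_n)$ be mutually independent, and call
\[
W=\sum_{j=1}^r s_ju_jv_j^T
\]
the \emph{spike}. We first look at a single measurement of it.

\begin{lemma}\label{lem:spike}
Let $A\in\R^{m\times n}$ and $t=\|s\|_2^2\|A\|_F^2$. Then $\E\langle A,W\rangle^2=t$. If $t<1$, then also $\E e^{\langle A,W\rangle}\leq(1-t)^{-1/2}$.
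\end{lemma}
\begin{proof}
We may assume $t>0$. Let $a_i$ run over the nonzero rows of $A$. Given $v_1,\dots,v_r$, the variable $\langle A,W\rangle=\sum_js_ju_j^TAv_j$ is a centered Gaussian of variance
\[
Q=\sum_{i,j}s_j^2\langle a_i,v_j\rangle^2=t\sum_{i,j}w_{ij}\gamma_{ij}^2,\qquad\text{where}\quad
w_{ij}=\frac{s_j^2\|a_i\|_2^2}{t},\quad \gamma_{ij}=\frac{\langle a_i,v_j\rangle}{\|a_i\|_2}.
\]
The weights $w_{ij}$ sum to $1$ and each $\gamma_{ij}$ is $N(0,1)$. Hence $\E\langle A,W\rangle^2=\E Q=t$, and by convexity of the exponential,
\[
\E e^{\langle A,W\rangle}=\E e^{Q/2}\leq\sum_{i,j}w_{ij}\E e^{t\gamma_{ij}^2/2}=(1-t)^{-1/2}.\qedhere
\]
\end{proof}

Let $G\sim\G(m,n)$ be independent of $W$. The two hard distributions are $\D_1$, the law of $G$, and $\D_2$, the law of $G+W$. Fix a linear map $S(X)=(\langle L^1,X\rangle,\dots,\langle L^k,X\rangle)$. We take $L^1,\dots,L^k$ to be orthonormal, since passing to an orthonormal basis of their span loses no information and does not increase $k$. Write $\LL_1$ and $\LL_2$ for the laws of $S(G)$ and $S(G+W)$. The second assertion below is Theorem~4 of~\cite{LW16}.

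\begin{theorem}\label{thm:main}
We have $d_{TV}(\LL_1,\LL_2)\leq\sqrt{8k}\,\|s\|_2^2$. In particular, if $k\leq c/\|s\|_2^4$ with $c=1/800$, then $d_{TV}(\LL_1,\LL_2)\leq1/10$.
\end{theorem}
\begin{proof}
The vectors $g=S(G)\sim N(0,I_k)$ and $Z=S(W)$ are independent. Put $M(z)=\E e^{\langle z,Z\rangle}\in(0,\infty]$. For $z\in\R^k$ we have $\langle z,Z\rangle=\langle A,W\rangle$, where $A=\sum_iz_iL^i$ has $\|A\|_F=\|z\|_2$. Lemma~\ref{lem:spike} therefore gives
\begin{equation}\label{eq:moments}
\E\|Z\|_2^2=k\|s\|_2^2\qquad\text{and}\qquad M(z)^{-1/2}\geq1-\|s\|_2^2\|z\|_2^2\quad\text{for all }z\in\R^k.
\end{equation}
For the inequality, note that $(1-t)^{1/4}\geq1-t$ when $0\leq t<1$, while $1-t\leq0$ when $t\geq1$.

Since $\LL_2$ is a mixture of the Gaussians $N(Z,I_k)$, its density with respect to $\LL_1=N(0,I_k)$ is
\[
R(y)=\E_Z e^{\langle y,Z\rangle-\|Z\|_2^2/2}>0.
\]
Put $y=z+g$ and integrate over $g$ first. As $\E_ge^{\langle g,Z\rangle}=e^{\|Z\|_2^2/2}$, we get
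\begin{equation}\label{eq:mean}
\E_gR(z+g)=M(z)\qquad\text{for all }z\in\R^k.
\end{equation}
Now write the affinity as an expectation under $\LL_2$, and apply Jensen's inequality in $g$ to the convex function $x^{-1/2}$ (the inequality is trivial where $M=\infty$). By~\eqref{eq:mean} and~\eqref{eq:moments},
\[
\rho(\LL_1,\LL_2)=\int R^{-1/2}\,d\LL_2=\E_Z\E_g\bigl[R(Z+g)^{-1/2}\bigr]\geq\E_Z\bigl[M(Z)^{-1/2}\bigr]\geq1-k\|s\|_2^4.
\]
Proposition~\ref{prop:lecam} completes the proof.
\end{proof}

The applications use the same hard instances as~\cite{LW16}, up to constants. Suppose that, for some norm and some threshold $\tau$,
\begin{equation}\label{eq:gap}
\Pr[\,\|G\|\leq\tau\,]\geq0.9\qquad\text{and}\qquad\Pr[\,\|G+W\|>\alpha\tau\,]\geq0.9.
\end{equation}
The output of a sketch that $\alpha$-approximates this norm exceeds $\alpha\tau$ with probability at most $0.4$ under $\D_1$ and at least $0.6$ under $\D_2$. By averaging, some fixed choice of the randomness of the sketch keeps a difference of at least $0.2$ between these probabilities. For that choice $d_{TV}(\LL_1,\LL_2)\geq0.4$, and Theorem~\ref{thm:main} yields
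\begin{equation}\label{eq:k}
k\geq\frac{1}{50\|s\|_2^4}.
\end{equation}
It thus remains to check~\eqref{eq:gap}. All implied constants below are absolute. Every approximating sketch has $k\geq1$, so we may ignore parameter ranges in which the claimed bound is $O(1)$.

\begin{corollary}[Operator, Schatten and Ky Fan norms]\label{cor:norms}
Let $\alpha\geq1$. On $\R^{n\times n}$, an $\alpha$-approximation requires sketching dimension $\Omega(n^2/\alpha^4)$ for the operator norm, $\Omega(n^{2-4/p}/\alpha^4)$ for the Schatten $p$-norm with $p>2$, and $\Omega(n^2/(r^2\alpha^4))$ for the Ky Fan $r$-norm with $1\leq r\leq n$.
\end{corollary}
\begin{proof}
Set $r=1$ in the first two cases. Let $P$ be an orthogonal projection of rank $r$ and let $\lambda=\|I_n\|/\|P\|$, which equals $1$, $n^{1/p}$ and $1$ in the three cases. Each claim then reads $k=\Omega(n^2/(r^2\alpha^4\lambda^4))$, and we may assume that $n\geq144$ and $r\leq n/16$.

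Take $s_1=\cdots=s_r=25\alpha\lambda/\sqrt n$, so that $W=s_1UV^T$ with $U,V\sim\G(n,r)$. By Proposition~\ref{prop:sv}, with probability at least $0.9$ we have $\sigma_1(G)\leq3\sqrt n$ and $\sigma_r(U),\sigma_r(V)\geq\sqrt n/2$. In that event $\sigma_r(UV^T)\geq n/4$, and so
\[
\|G\|\leq\tau:=3\sqrt n\,\|I_n\|,\qquad \|W\|\geq\frac{s_1n}{4}\|P\|=\frac{25}{12}\alpha\tau.
\]
The triangle inequality gives~\eqref{eq:gap}, and~\eqref{eq:k} is the claimed bound.
\end{proof}

\begin{corollary}[$(1\pm\eps)$-approximation to the operator norm]\label{cor:eps}
Let $\eps\in(0,1/3)$ and $m\geq d/\eps^2$. If a sketch returns $(1\pm\eps)\|X\|_{op}$ with probability at least $2/3$ for every $X\in\R^{m\times d}$, then its dimension is $\Omega(d^2/\eps^2)$.
\end{corollary}
\begin{proof}
By padding with zero rows we may take $m=\lceil d/\eps^2\rceil$, and since $d^2/\eps^2\leq m^2$ we may assume $m\geq64$. Dividing the output by $1-\eps$ gives an $\alpha$-approximation with $\alpha=1+3\eps$. Take $n=d$, $r=1$ and $s_1=1000\sqrt{\eps/d}$, and write $W=s_1uv^T$. By~\eqref{eq:k} it suffices to verify~\eqref{eq:gap}.

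As $1\leq\sqrt d\leq\eps\sqrt m$, Proposition~\ref{prop:sv} gives $\|G\|_{op}\leq\tau:=(1+4\eps)\sqrt m$ with probability at least $0.97$. Following~\cite{LW16}, we test $G+W$ on the direction of $v$. Conditioning on $v$ shows that
\[
(G+W)\frac{v}{\|v\|_2}=G\frac{v}{\|v\|_2}+s_1\|v\|_2\,u=\sqrt{1+s_1^2\|v\|_2^2}\;h,\qquad h\sim N(0,I_m).
\]
Proposition~\ref{prop:sv} gives $\|h\|_2\geq\sqrt m-4$ with probability at least $0.97$, and $\sqrt m-4\geq\sqrt m/(1+8\eps)$ because $4/\sqrt m\leq\min\{1/2,4\eps\}$. By Markov's inequality,
\[
\Pr\bigl[\|v\|_2^2\leq d/1000\bigr]\leq e^{d/2}\E e^{-500\|v\|_2^2}=(e/1001)^{d/2}<0.06.
\]
Hence, with probability at least $0.9$,
\[
\|G+W\|_{op}\geq\frac{\sqrt{1+1000\eps}}{1+8\eps}\sqrt m>\alpha\tau.
\]
The last step is the inequality $[(1+3\eps)(1+4\eps)(1+8\eps)]^2<1+1000\eps$. It holds on $(0,1/3)$ because the left side is convex there, equals $1$ at $\eps=0$, and is less than $300$ at $\eps=1/3$.
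\end{proof}

An oblivious subspace embedding $\Pi\in\R^{\ell\times m}$ of distortion $1\pm\eps$ gives such a sketch of dimension $\ell d$, namely $X\mapsto\Pi X$. As observed in~\cite{LW16}, Corollary~\ref{cor:eps} therefore contains the bound $\ell=\Omega(d/\eps^2)$ of Nelson and Nguyen~\cite{NN14}.

\section{Conclusion}

The theorem of Li and Woodruff follows from two uses of convexity and one of Cauchy--Schwarz. The inequality $\rho\geq\E[M(Z)^{-1/2}]$ uses nothing about matrices and holds for every random shift $Z$ of an independent standard Gaussian vector. It may therefore also shorten other lower bound proofs in which a prior is truncated only to make a second moment finite.

\end{document}
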